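\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ld}{\mathcal{L}}
\newcommand{\ud}{\mathcal{U}}
\newcommand{\aspace}{\mathcal{A}}
\newcommand{\tfun}{\mathcal{P}}
\newcommand{\class}{\mathfrak{M}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\Large\textbf{The Computational Price of Pessimism in\\ Semi-supervised Reinforcement Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-pessimistic reinforcement learning (RL) penalizes only the estimated reward, and relies on well-spread unlabeled transitions to avoid pessimism about the dynamics. Its premise is that the latter is the difficult part. We determine how difficult it is for linear rewards and multinomial logit transitions with coefficient norm at most $W$, a model in which estimation and planning both take polynomial time. When the data cover only an optimal policy, we give an algorithm that reaches any fixed regret in time $\exp\{\widetilde O(W^{1/3})\}$, whereas pointwise confidence bounds need $\exp\{\Omega(W)\}$ observations. The exponent $1/3$ is optimal if learning with errors is exponentially hard, and the lower bound holds unconditionally for statistical query algorithms. We then show that unlabeled data save computation in two ways. If they cover all policies with a coefficient $\Gamma$ between $W$ and about $\exp(W^{1/3})$, the optimal time is $\Gamma^{\Theta(1)}$. If they are as narrow as the labeled data, their volume still matters: with only polynomially many of them, the optimal exponent rises from $1/3$ to $2$, assuming subexponentially secure local pseudorandom generators. In all cases the number of reward labels is independent of $W$, and polynomially many transitions are statistically sufficient.
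\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) seeks a good policy from data that were logged in advance. Such data seldom visit every state and action, and a policy that trusts a fitted model outside the visited region can fail badly. The standard remedy is pessimism, which subtracts a measure of uncertainty from the estimated value. It lowers the coverage requirement from all policies to a single optimal one \citep{jin2021,rashidinejad2021}.

Our motivation comes from \citet{zhu2025}. They study adaptive deep brain stimulation, where states are recorded far more often than rewards and the device has little computing power. Their method, semi-pessimistic pseudo labeling (SPL), is pessimistic about the reward alone. It operates under \emph{semi-coverage}: the labeled data cover an optimal policy, and the reward-free transitions cover all policies. Their case for this design is that uncertainty about the dynamics is much harder to handle than uncertainty about the reward. Sample complexity cannot make this case, because with a correct transition model, coverage of one optimal policy already permits learning from polynomially many observations \citep{uehara2022}. The claim is really about computation, and it raises two questions. How much time does pessimism about the dynamics require? How much of that time can unlabeled data save?

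Earlier work does not answer them. Studies of unlabeled data in RL concern its statistical value \citep{yu2022,hu2023}, and the recent obstacles to learning under partial coverage found by \citet{liu2026} are information-theoretic. For logit models, efficient optimistic and pessimistic methods have guarantees that involve a curvature constant, which can be exponential in the coefficient norm \citep{faury2020,hwang2023,zhu2023,li2024}. Closest in spirit are two results on online exploration. \citet{golowich2024} separate it computationally from regression, and \citet{foster2025} show that the coverage of a base model bounds the number of calls to a sampling oracle from below. In supervised learning, it is known that surplus data can speed up training \citep{daniely2013}, and that learning under arbitrary covariate shift is computationally equivalent to reliable learning \citep{kalai2021}.

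In this article, we answer both questions for linear rewards and multinomial logit transitions with coefficient norm at most $W$. First, we propose \emph{envelope pseudo labeling} (EPL), which needs coverage of an optimal policy only, and reaches any fixed regret in time $\exp\{\widetilde O(W^{1/3})\}$. Here $\widetilde O$ hides logarithmic factors. To our knowledge, it is the first method for this problem whose running time is polynomial in the dimension and subexponential in $W$. Second, we prove that the exponent $1/3$ is optimal. The lower bound holds with known rewards, two actions and discount factor $1/2$, so the difficulty comes from the dynamics alone. Third, we quantify what unlabeled data save. Table~\ref{tab:main} summarizes the results.

\begin{table}[t]
\centering
\caption{Optimal running time for a fixed regret when the labeled data cover an optimal policy. The upper bounds are unconditional. The lower bounds use Assumption~\ref{a:lwe} in the first two rows and Assumption~\ref{a:prg} in the last. See Corollary~\ref{cor:main}.}
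\label{tab:main}
\medskip
\begin{tabular}{lll}\toprule
Unlabeled data cover & Unlabeled sample size & Optimal time\\\midrule
all policies, coefficient $\Gamma\in[W,\exp(W^{0.33})]$ & unrestricted & $\Gamma^{\Theta(1)}$\\
an optimal policy only & unrestricted & $\exp\{W^{1/3\pm o(1)}\}$\\
an optimal policy only & polynomial in $W$ & $\exp\{W^{2\pm o(1)}\}$\\\bottomrule
\end{tabular}
\end{table}

We borrow several tools. One-sided Chebyshev approximation comes from work on intersections of halfspaces and reliable learning \citep{klivans2008,kanade2014}, and polynomial kernels for sigmoids from \citet{shalev2011}. Polynomial bounds are also used for covariate shift by \citet{chandrasekaran2026}. Playing a planner against a learned penalty follows \citet{syed2007} and \citet{cheng2022}. Our hard instances adapt encodings of \citet{klivans2009} and \citet{daniely2021}. The main new ingredient is Lemma~\ref{lem:env}, which bounds the error of a fitted logit model everywhere by a polynomial of degree $\widetilde O(W^{1/3})$ that is small on the data, whatever their distribution.

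Section~\ref{sec:setup} gives the model, Section~\ref{sec:method} the method, and Section~\ref{sec:theory} the upper and lower bounds. Section~\ref{sec:hard} describes the environment behind the lower bounds, and Section~\ref{sec:disc} concludes. The proofs are in the Appendix.

\section{Problem Setup and Semi-pessimistic Principle}
\label{sec:setup}

\subsection{Problem setup}

We consider a Markov decision process (MDP) with a finite action space $\aspace$, initial distribution $\rho_0$ and discount factor $\gamma\in(0,1)$, and we put $H=1/(1-\gamma)$. A state is $s=(x,z)$. The context $x$, such as a patient's baseline record, lies in an arbitrary countable set and does not change along a trajectory. The condition $z\in\{1,\ldots,M\}$ evolves. We write $o=(s,a)$ for a state-action pair and $\|\cdot\|$ for the Euclidean norm.

\begin{assumption}[Logit transitions]\label{a:logit}
Each pair $o$ has a known nonempty set $\mathcal N(o)\subseteq\{1,\ldots,M\}$ of next conditions, with known features $\phi_k(o)\in\mathbb R^p$, $\|\phi_k(o)\|\le1$. The transition function is $\tfun_{\theta^*}$, where
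\[
\tfun_\theta(k\mid o)=\frac{\exp\{\theta^\top\phi_k(o)\}}{\sum_{k'\in\mathcal N(o)}\exp\{\theta^\top\phi_{k'}(o)\}},\qquad k\in\mathcal N(o),
\]
and $\|\theta^*\|\le W$ for a known $W\ge1$.
\end{assumption}

\begin{assumption}[Linear reward]\label{a:reward}
The observed reward lies in $[0,1]$ and has conditional mean $R(o)=g(o)^\top w^*$, where $g(o)\in\mathbb R^p$ is known, $\|g(o)\|\le1$ and $\|w^*\|\le\sqrt p$.
\end{assumption}

\noindent
This is the usual multi-state regression model, studied in RL by \citet{modi2020} and \citet{hwang2023}, combined with the working reward model of \citet{zhu2025}. Planning in a known model is easy. Given $x$, the MDP has $M$ states, and policy iteration solves it in $\poly(M,|\aspace|,H)$ operations \citep{ye2011}.

For a stationary policy $\pi$, let $d^\pi(o)=(1-\gamma)\sum_{t\ge0}\gamma^t\prob^\pi\{(S_t,A_t)=o\}$. We write $\mu(f)$ for the mean of $f$ under a distribution $\mu$, and normalize the value as $J(\pi)=d^\pi(R)\in[0,1]$. Let $\pi^*$ be an optimal policy. The regret of $\wh\pi$ is $\E[J(\pi^*)-J(\wh\pi)]$.

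The labeled data are $n_\ld$ tuples (state, action, reward, next state), whose state-action pairs follow $d_\ld$. The unlabeled data are $n_\ud$ tuples (state, action, next state), whose pairs follow $d_\ud$. Each unlabeled tuple comes with a separate draw from $\rho_0$. All draws are independent, and $d_\ld$, $d_\ud$ and $\rho_0$ are unknown.

Running time includes drawing the observations, querying the features, and computing the action of the returned policy at one state. The upper bounds count arithmetic operations and evaluations of elementary functions, and as usual we do not track rounding. The lower bounds concern ordinary randomized algorithms, and use rational features.

\subsection{The semi-pessimistic principle and its computational role}

Define the concentration coefficients
\[
B^*=\sup_o\max\left\{\frac{d^{\pi^*}(o)}{d_\ld(o)},\frac{d^{\pi^*}(o)}{d_\ud(o)}\right\},
\qquad
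B_\ud=\sup_{\pi,o}\frac{d^\pi(o)}{d_\ud(o)},
\]
with $0/0=0$.

\begin{assumption}[Partial coverage]\label{a:cover}
A finite number $B\ge B^*$ is known.
\end{assumption}

\noindent
Semi-coverage adds the requirement $B_\ud<\infty$. \citet{zhu2025} state it for the pooled data. Our hard instances have $d_\ld=d_\ud$, so the two definitions agree there.

All our methods start from the two estimators in Algorithm~\ref{alg:base}, where $\clip$ truncates to $[0,1]$ and $\|v\|_G^2=v^\top Gv$.

\begin{algorithm}[t]
\caption{Base estimators}
\label{alg:base}
\begin{algorithmic}[1]
\STATE From the labeled features $g_i$ and rewards $Y_i$, compute $G=I+\sum_ig_ig_i^\top$ and $\wh w=G^{-1}\sum_ig_iY_i$. With $\beta=\sqrt{n_\ld/B}$, define the pessimistic reward
\[
\wh R(o)=\clip\left\{g(o)^\top\wh w-\tfrac{\beta}{2}\|g(o)\|^2_{G^{-1}}\right\}.
\]
\STATE Make one pass of stochastic gradient descent on the negative log-likelihood of $n_0$ unlabeled tuples. Start at $0$, use step size $W/(2\sqrt{n_0})$, and project onto $\{\|\theta\|\le W\}$. Let $\wh\theta$ be the average of the $n_0$ points at which gradients were taken, and let $\wh\tfun=\tfun_{\wh\theta}$.
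\end{algorithmic}
\end{algorithm}

For a penalty function $\Delta$ with values in $[0,1]$, let $\pi_\Delta$ be the policy that the planner returns for the reward $\wh R-H\Delta$ and the transition function $\wh\tfun$. The choice $\Delta=0$ is our version of model-based SPL. Full pessimism would ideally use $\Delta=\tv$, where $\tv(o)$ is the total variation distance between $\wh\tfun(\cdot\mid o)$ and $\tfun_{\theta^*}(\cdot\mid o)$. This function is unknown. It is small on average under $d_\ud$, and semi-coverage carries that fact over to every policy. Without semi-coverage, the learner must find out whether its own policy visits pairs at which $\tv$ could be large. This is the step whose cost we study.

\section{Envelope Pseudo Labeling}
\label{sec:method}

\subsection{Our proposal: key idea}

We look for a linear space of functions containing an \emph{envelope} of $\tv$, meaning a function that nearly dominates $\tv$ everywhere and has a small mean under $d_\ud$. We need not identify the envelope. Once it is known to exist, a search for the worst plausible penalty is a concave problem, and its cost is polynomial in the norm of the envelope.

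The cube root arises from a balance. With $e^{O(L)}$ transitions, log-odds above $-L$ are estimated accurately on nearly all of the data, and a quadratic penalty handles them. About the other log-odds we learn only that they lie in $[-2W,-L]$. A Chebyshev polynomial of degree about $\sqrt{W/L}$ can be kept small on this interval while exceeding one beyond $-L/2$. It is exponentially large farther out, but the data fall there with exponentially small probability. The total cost is about $\exp(L+\sqrt{W/L})$, which is smallest at $L\approx W^{1/3}$.

\subsection{One-sided uncertainty quantification}

Fix $\eta\in(0,1/16]$, and put
\begin{equation}\label{eq:L}
\lambda=\ln(1/\eta),\qquad L=\lceil W^{1/3}\lambda^{2/3}+2\lambda\rceil .
\end{equation}
For a pair $o$, let $k_0$ be a most likely next condition under $\wh\tfun$. For $k\in\mathcal N(o)$, let $\psi_k=(\phi_k-\phi_{k_0})/2$, and let $\wh y_k=2\wh\theta^\top\psi_k\in[-2W,0]$ be the fitted log-odds of $k$ against $k_0$. Call $k$ \emph{rare} if $\wh y_k<-L-1$, and \emph{common} otherwise. Define
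\begin{equation}\label{eq:Psi}
\Psi(o)=\frac{1}{M\sqrt{4L+1}}\left(\sum_{k\text{ common}}\psi_k^{\otimes2},\ \sum_{k\text{ rare}}\big(1,\psi_k,\psi_k^{\otimes2},\ldots,\psi_k^{\otimes4L}\big)\right).
\end{equation}
Then $\|\Psi(o)\|\le1$. This vector is never stored. Since $\langle\psi^{\otimes i},\widetilde\psi^{\otimes i}\rangle=(\psi^\top\widetilde\psi)^i$, an inner product $\langle\Psi(o),\Psi(o')\rangle$ takes $O\{M^2(p+L)\}$ operations.

\begin{lemma}[Polynomial envelope]\label{lem:env}
Let
\[
\Lambda=M\sqrt{4L+1}\,\big(16W^2/\eta+11^{4L}\big),\qquad \tau=\frac{\eta e^{-L-1}}{4M}.
\]
For any $\theta^*$ and $\wh\theta$ of norm at most $W$, there is a vector $u^*$ with $\|u^*\|\le\Lambda$ such that $b^*(o)=\langle u^*,\Psi(o)\rangle$ is nonnegative, and
\begin{enumerate}
\item[(a)] $\tv(o)\le b^*(o)+M\eta$ for every $o$;
\item[(b)] $b^*(o)\le M\eta$ for every $o$ with $\tv(o)\le\tau$.
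\end{enumerate}
\end{lemma}

\noindent
The lemma needs no margin condition, no lower bound on the transition probabilities, and no condition on the data distribution. Note that $b^*$ is not an approximation of $\tv$. It may be far too large wherever the fitted model is even slightly wrong, and this freedom is what permits the low degree.

\subsection{Two semi-supervised RL algorithms}

Algorithm~\ref{alg:epl} alternates between planning and updating the pseudo label $\wh R-H\Delta_j$. Each update raises the penalty at a pair that the current policy visits in the fitted model, and lowers it at a pair from the unlabeled data. We store $u_j$ as a weighted list of at most $2K$ pairs, and we evaluate $\pi_j$ at a context only when needed.

\begin{algorithm}[t]
\caption{Envelope pseudo labeling (EPL)}
\label{alg:epl}
\begin{algorithmic}[1]
\STATE Compute $\wh R$ and $\wh\tfun$ by Algorithm~\ref{alg:base}, and set $u_1=0$.
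\FOR{$j=1,\ldots,K$}
\STATE Let $b_j=\langle u_j,\Psi\rangle$, $\Delta_j=\clip(b_j)$ and $\pi_j=\pi_{\Delta_j}$.
\STATE Using a fresh initial state, draw $O_j$ from the discounted visitation distribution of $\pi_j$ under $\wh\tfun$. Take a fresh unlabeled pair $O_j'\sim d_\ud$.
\STATE Set $u_{j+1}=u_j+\dfrac{\Lambda}{2B\sqrt K}\Big[\mathbb I\{b_j(O_j)<1\}\Psi(O_j)-B\,\mathbb I\{b_j(O_j')>0\}\Psi(O_j')\Big]$.
\ENDFOR
\STATE Output $\wh\pi=\pi_j$, with $j$ uniform on $\{1,\ldots,K\}$.
\end{algorithmic}
\end{algorithm}

The second algorithm, which we call the \emph{enumerative variant}, saves data at the expense of time. It has the same loop, but $\Delta_j$ is an exponentially weighted average of the total variation distances between $\wh\tfun$ and finitely many candidate models. Appendix~\ref{app:enum} specifies the candidates.

\section{Regret and Running Time Analysis}
\label{sec:theory}

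\subsection{Hardness conditions}

The upper bounds use only Assumptions~\ref{a:logit} to \ref{a:cover}. The lower bounds for general algorithms use one of the following two conjectures. In both, algorithms may be randomized and may receive advice of polynomial length. The advantage of an algorithm is the difference between its acceptance probabilities in the two cases.

\begin{assumption}[Learning with errors]\label{a:lwe}
There are constants $c_0,C_0>0$, and for each large $N$ a modulus $8\le q\le N^{C_0}$ and a noise law on the integers in $[-q/16,q/16]$, with the following property. Let $\sigma$ be uniform on $\mathbb Z_q^N$. No algorithm with running time $2^{c_0N}$ achieves advantage $1/5$, for infinitely many $N$, in distinguishing independent samples $(v,v^\top\sigma+\chi\bmod q)$, with $v$ uniform on $\mathbb Z_q^N$ and noise $\chi$, from uniform samples.
\end{assumption}

\begin{assumption}[Local pseudorandom generators]\label{a:prg}
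For all constants $a>1$ and $b\in(0,1)$, there are an integer $t$ and a predicate $f:\{\pm1\}^t\to\{0,1\}$ with the following property. Let $\omega$ be uniform on $\{\pm1\}^m$. An example is $(x,f(\omega_{x_1},\ldots,\omega_{x_t}))$, where $x$ is a uniform $t$-tuple of distinct indices. No algorithm with running time $\exp(m^{1-b})$ achieves advantage $1/5$, for infinitely many $m$, in distinguishing $\lceil m^a\rceil$ independent examples from examples whose labels are fair coins.
\end{assumption}

\noindent
Assumption~\ref{a:lwe} is the exponential form of the assumption of \citet{regev2009}. One may take $q$ near $N^2$ and truncated discrete Gaussian noise of width $2\sqrt N$. Assumption~\ref{a:prg} is the subexponential form of the assumption that \citet{daniely2021} make on the generator of \citet{goldreich2000}; see also \citet{applebaum2016}.

\subsection{Main theorems}

We begin with the baseline, whose proof is standard.

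\begin{theorem}[SPL under semi-coverage]\label{thm:spl}
Suppose Assumptions~\ref{a:logit} to \ref{a:cover} hold, and take $n_0=n_\ud$. The policy $\pi_\Delta$ with $\Delta=0$ is computed in time $\poly(n_\ld,n_\ud,p,M,|\aspace|,H)$, and its regret is at most
\[
4p\sqrt{B/n_\ld}+(2BH^2+B_\ud H)\,W^{1/2}n_\ud^{-1/4}.
\]
\end{theorem}

\noindent
Our main upper bound removes $B_\ud$.

\begin{theorem}[EPL under partial coverage]\label{thm:epl}
Suppose Assumptions~\ref{a:logit} to \ref{a:cover} hold, and let $\delta=W/\sqrt{n_0}$. The regret of Algorithm~\ref{alg:epl} is at most
\begin{equation}\label{eq:epl}
4p\sqrt{\frac{B}{n_\ld}}+2BHM\eta+\frac{2BH\Lambda}{\sqrt K}+BH\left(2H\sqrt\delta+\frac{\Lambda\delta}{\tau^2}\right).
\end{equation}
For $\varepsilon\in(0,1)$, choose
\[
\eta=\frac{\varepsilon}{16BHM},\quad n_\ld=\left\lceil\frac{64Bp^2}{\varepsilon^2}\right\rceil,\quad K=\left\lceil\frac{\Lambda^2}{\eta^2}\right\rceil,\quad n_0=\left\lceil\frac{W^2\Lambda^2}{\eta^2\tau^4}\right\rceil .
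\]
Then the regret is at most $\varepsilon$, and the running time, hence also $n_\ud$, is at most
\begin{equation}\label{eq:time}
\poly(p,M,|\aspace|,B,H,1/\varepsilon)\cdot\exp\left\{O\left(W^{1/3}\ln^{2/3}\frac{16BHM}{\varepsilon}\right)\right\}.
\end{equation}
\end{theorem}

\noindent
The first term of \eqref{eq:epl} is the reward estimation error. It is the only term that involves labels, and it is free of $W$. The second is the slack in the envelope, the third is the optimization error, and the last is the transition estimation error. The proof does not use the optimality of $\pi^*$, so EPL competes with every policy that both datasets cover with coefficient $B$.

\begin{theorem}[The enumerative variant]\label{thm:enum}
Suppose Assumptions~\ref{a:logit} to \ref{a:cover} hold, and let $\varepsilon\in(0,1)$. With the same $n_\ld$ and with $n_\ud=\poly(W,B,H,1/\varepsilon,\ln M)$, the enumerative variant has regret at most $\varepsilon$. Its running time is at most
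\[
\poly(p,|\aspace|)\cdot\exp\left\{O\left(\frac{W^2B^2H^2}{\varepsilon^2}\ln\frac{16WBHM}{\varepsilon}\right)\right\}.
\]
\end{theorem}

We turn to lower bounds. For $\Gamma\in[8,\infty]$, let $\class(W,\Gamma)$ be the class of problems that satisfy Assumptions~\ref{a:logit} to \ref{a:cover} with
\[
\gamma=1/2,\qquad|\aspace|=2,\qquad B=2,\qquad M\le W,\qquad p\le W^2,\qquad B_\ud\le\Gamma .
\]
An algorithm \emph{solves} this class if its regret is at most $1/16$ on every member. There is no restriction on the form of the policy it returns.

\begin{theorem}[Time and data lower bounds]\label{thm:lower}
Let $\Gamma=\Gamma(W)$. Suppose an algorithm solves $\class(W,\Gamma)$ for every integer $W$, with at most $n=n(W)$ observations and time at most $T=T(W)$, where $1\le n\le T$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:lwe}, there is a constant $c>0$ such that, for all large $W$,
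\begin{equation}\label{eq:tradeoff}
n>\frac{\Gamma}{400}\qquad\text{or}\qquad \ln T\ge\frac{c}{\ln W}\sqrt{\frac{W}{\ln(nW)}} .
\end{equation}
\item[(b)] Under Assumption~\ref{a:prg}, if $\Gamma=\infty$ and $n$ is bounded by a polynomial in $W$, then $\ln T\ge W^{2-o(1)}$.
\end{enumerate}
\end{theorem}

The exponent $1/3$ can also be obtained without a conjecture. A statistical query algorithm \citep{kearns1998} sees the data only through the means of functions of one observation with values in $[-1,1]$. Each mean is returned with an arbitrary error up to a given tolerance. Gradient methods that use approximate population gradients are of this form.

\begin{theorem}[Unconditional lower bound]\label{thm:sq}
Let $m=\lfloor(W/260)^{1/3}\rfloor$. For all large $W$, no statistical query algorithm that makes at most $2^{m/4}$ queries of tolerance $2^{-m/4}$ solves $\class(W,\infty)$.
\end{theorem}

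The next corollary combines the upper and lower bounds.

\begin{corollary}\label{cor:main}
There are constants $c,C>0$ for which the following hold as $W\to\infty$.
\begin{enumerate}
\item[(a)] The class $\class(W,\Gamma)$ can be solved in time
\[
\min\big\{(\Gamma W)^C,\ \exp(CW^{1/3}\ln^{2/3}W)\big\}.
\]
Under Assumption~\ref{a:lwe}, solving it requires time at least
\[
\min\big\{\Gamma/400,\ \exp(cW^{1/3}\ln^{-2/3}W)\big\}.
\]
\item[(b)] Under Assumption~\ref{a:lwe}, solving $\class(W,\infty)$ in time $\exp\{W^{1/3+o(1)}\}$ requires $\exp\{W^{1/3-o(1)}\}$ observations.
\item[(c)] With polynomially many observations, $\class(W,\infty)$ can be solved in time $\exp(CW^2\ln W)$. Under Assumption~\ref{a:prg}, it then requires time $\exp\{W^{2-o(1)}\}$.
\end{enumerate}
All the upper bounds use $O(p^2)$ reward labels.
\end{corollary}

\noindent
Part (a) identifies the role of semi-coverage. By Theorem~\ref{thm:enum}, polynomial sample complexity needs no bound on $B_\ud$. Polynomial running time, however, is possible if and only if $\Gamma$ is polynomial in $W$. Parts (b) and (c) concern unlabeled data that add no coverage. Beyond a polynomial number, such data are statistically redundant for reaching the target regret, and yet they lower the exponent of the running time from $2$ to $1/3$.

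\subsection{Analytic comparison to existing solutions}

The first comparison is with pessimism over a likelihood confidence set \citep{uehara2022}. That method has polynomial sample complexity under partial coverage, but is defined by a max-min problem over policies and models. Theorem~\ref{thm:lower} shows that no relaxation of this problem, and no other method, keeps the guarantee in polynomial time. Likelihood maximization is convex here and planning is tabular, so neither accounts for the difficulty.

The second comparison is with pointwise penalties on the dynamics. These include elliptical bonuses and the fully pessimistic extension in Section~6 of \citet{zhu2025}. Their dependence on $e^{\Omega(W)}$ cannot be removed by a better analysis, as a packing example in the style of \citet{dong2019} shows. Take $N=e^{\Omega(p)}$ equally likely contexts, represented by unit vectors $v_i\in\mathbb R^{p-1}$ with pairwise inner products at most $1/2$. At context $i$, one outcome has feature zero and an adverse outcome has feature $(4v_i/5,-3/5)$. Under $\theta_0=(0,W)$, every adverse logit equals $-3W/5$. Under $\theta_i=W(v_i,1)/\sqrt2$, it is positive at $i$ and below $-W/8$ elsewhere. The laws of $n$ transitions under $\theta_0$ and $\theta_i$ are within $n(N^{-1}+e^{-W/8})$ in total variation. Hence, under $\theta_0$ and for every $i$, an upper confidence bound of level $1-\alpha$ for the adverse probability at $i$ exceeds $1/2$ with probability at least $1-\alpha-n(N^{-1}+e^{-W/8})$. Such bounds are uninformative on the data distribution itself until $n=\exp\{\Omega(\min(p,W))\}$. EPL avoids this barrier because its penalty has to be adequate only on average over the policies it produces.

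The last comparison is with SPL and data sharing \citep{zhu2025,yu2022,hu2023}. Those analyses show that unlabeled data reduce an estimation error. Corollary~\ref{cor:main} establishes a superpolynomial saving in time, and does so against every competing algorithm.

\section{A Hard Environment}
\label{sec:hard}

All the lower bounds use one environment, with $\gamma=1/2$ and $\aspace=\{0,1\}$. The conditions are \emph{start}, \emph{safe}, \emph{success} and $r$ adverse conditions, so $M=r+3$. The initial state is $(x,\textit{start})$ with $x\sim\rho$. There, action $0$ leads to \emph{safe}. Action $1$ leads either to \emph{success}, which has feature zero, or to an adverse condition $k$, which has feature $\phi_k(x)$. All conditions other than \emph{start} are absorbing. The reward is noiseless and known: it is $1$ at \emph{success}, $1/2$ at \emph{safe} and $0$ elsewhere. Assumption~\ref{a:reward} holds with $g=(R,0,\ldots,0)$.

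We say that $\theta^*$ \emph{separates} a binary function $h$ at level $\ell$ if, for every $x$ in the support of $\rho$,
\begin{equation}\label{eq:sep}
h(x)=1\ \Rightarrow\ \max_k\theta^{*\top}\phi_k(x)\le-\ell,
\qquad
h(x)=0\ \Rightarrow\ \max_k\theta^{*\top}\phi_k(x)\ge\ell .
\end{equation}
Let $\pi^*$ take action $h(x)$ at \emph{start} and action $0$ afterwards, and let $\pi^{\mathrm{unif}}$ choose actions uniformly. For $\nu\in[0,1/2]$, set $d_\ld=d_\ud=(1-\nu)d^{\pi^*}+\nu d^{\pi^{\mathrm{unif}}}$.

\begin{lemma}\label{lem:hard}
Suppose \eqref{eq:sep} holds and $\zeta=re^{-\ell}\le1/100$.
\begin{enumerate}
\item[(a)] The policy $\pi^*$ is optimal, $B^*\le2$, and $B_\ud\le4/\nu$.
\item[(b)] Every policy satisfies $J(\pi^*)-J(\pi)\ge0.245\,\prob^\pi\{A_0\ne h(x)\}$.
\item[(c)] An efficient randomized map, which does not depend on $\theta^*$, $\rho$ or $h$, turns an example $(x,h(x))$ with $x\sim\rho$ into a labeled tuple whose law is within $\zeta+\nu$ of the true one in total variation.
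\end{enumerate}
\end{lemma}

\noindent
One may think of a physician who prescribes a risky treatment exactly when it is safe. The records contain almost no adverse events, so a model that predicts universal success fits them. They reveal the physician's decisions and nothing else, and $h$ is hard to learn from those. Exploratory transitions, even without rewards, reveal which adverse event occurs in which context. Learning then becomes a logistic regression.

\section{Discussions}
\label{sec:disc}

We have determined the running time of offline RL under partial coverage in the logit model, up to logarithmic factors in the exponent. The result supports the premise of semi-pessimism in this model, since pessimism about a linear reward is cheap and pessimism about the dynamics is not. It also shows that the latter is far cheaper than confidence intervals suggest.

The results have limits. Theorem~\ref{thm:lower} is conditional, the observations are independent, and the models are correctly specified. We have not optimized the polynomial factors or the constants in the exponents. EPL is meant to establish the optimal exponent, and we make no claim about its practical performance. Finally, we have found the optimal time at the two ends of the range of sample sizes. For $\ln n=W^a$ with $0<a<1/3$, the lower bound \eqref{eq:tradeoff} applies, but we do not have a matching algorithm.

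\appendix

\section{Proofs}

\subsection{Notations and standard facts}

Let $\wh d^\pi$ be the discounted visitation distribution of $\pi$ under $\wh\tfun$ and $\rho_0$, and recall that $\delta=W/\sqrt{n_0}$. Note that $B\ge1$ and $H\ge1$. We use two facts from online learning. Both hold for every sequence, including one that is chosen adaptively.

\begin{enumerate}
\item[(F1)] Let $f_1,\ldots,f_K$ be convex on a closed convex set containing $0$, with subgradients of norm at most $G_0$. Projected subgradient descent from $0$ with step size $D/(G_0\sqrt K)$ satisfies $\sum_j\{f_j(u_j)-f_j(u)\}\le DG_0\sqrt K$ for every $u$ in the set with $\|u\|\le D$ \citep{zinkevich2003}.
\item[(F2)] Suppose $I$ experts receive gains in an interval of length $G_0$ for $K$ rounds. With a suitable learning rate, the total gain of their exponentially weighted average is at least that of the best expert minus $G_0\sqrt{(K/2)\ln I}$ \citep[Theorem~2.2]{cesa2006}.
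\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:env}}

\begin{proof}
Let $y_k=2\theta^{*\top}\psi_k\in[-2W,2W]$ be the true log-odds of $k$ against $k_0$. Let $\mathsf C_j$ be the Chebyshev polynomial of degree $j$, and define
\[
Q(y)=\eta\,\mathsf C_{2L}\left(1+\frac{y+L}{W}\right)^2,
\qquad
b^*(o)=\sum_{k\text{ common}}\frac{(y_k-\wh y_k)^2}{\eta}+\sum_{k\text{ rare}}Q(y_k).
\]
Clearly $b^*\ge0$. If $L\ge2W$, no condition is rare, and $Q$ plays no role. We therefore assume $L<2W$ in all statements about $Q$.

\emph{Step 1: the polynomial.} We claim that
\begin{equation}\label{eq:Q}
Q(y)\le\eta\ \text{ for }-2W\le y\le-L,\qquad Q(y)\ge1\ \text{ for }y\ge-L/2 .
\end{equation}
In the first case the argument of $\mathsf C_{2L}$ lies in $[-1,1]$, where $|\mathsf C_{2L}|\le1$. In the second it is at least $1+\varrho$, with $\varrho=L/(2W)<1$. We have $\mathsf C_j(v)\ge(v+\sqrt{v^2-1})^j/2$ for $v\ge1$, and $1+\sqrt\varrho\ge2^{\sqrt\varrho}$. By \eqref{eq:L}, $2L\sqrt\varrho=\sqrt{2L^3/W}\ge\sqrt2\lambda$. So the value of $\mathsf C_{2L}$ is at least $2^{\sqrt2\lambda-1}$. This exceeds $e^{\lambda/2}=\eta^{-1/2}$, because $\lambda\ge\ln16$.

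\emph{Step 2: the norm.} Substitute $y=2Wv$ and write $Q(2Wv)=\sum_{i=0}^{4L}a_iv^i$. The argument of $\mathsf C_{2L}$ becomes $A(v)=1+L/W+2v$, whose coefficients have $\ell_1$ norm at most $5$. This norm is submultiplicative. The recursion $\mathsf C_{j+1}(A)=2A\,\mathsf C_j(A)-\mathsf C_{j-1}(A)$ then shows by induction that $\mathsf C_j(A)$ has coefficient norm at most $11^j$. Hence $\sum_i|a_i|\le11^{4L}$. Set
\[
u^*=M\sqrt{4L+1}\left(\frac4\eta(\theta^*-\wh\theta)^{\otimes2},\ \big(a_i(\theta^*/W)^{\otimes i}\big)_{i=0}^{4L}\right),
\]
with the second block equal to zero if $L\ge2W$. Since $y_k/(2W)=(\theta^*/W)^\top\psi_k$, comparison with \eqref{eq:Psi} gives $b^*=\langle u^*,\Psi\rangle$. Moreover $\|u^*\|\le\Lambda$.

\emph{Step 3: part (a).} The true and fitted transition probabilities are $P_k=e^{y_k}/Z$ and $\wh P_k=e^{\wh y_k}/\wh Z$, where $Z\ge1$ because $y_{k_0}=0$. Thus
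\[
\sum_k|P_k-\wh P_k|\le\frac{\sum_k|e^{y_k}-e^{\wh y_k}|+|Z-\wh Z|}{Z}\le2\sum_k|e^{y_k}-e^{\wh y_k}|.
\]
As $\tv\le1$, it follows that $\tv(o)\le\sum_kD_k$, where $D_k=\min\{1,|e^{y_k}-e^{\wh y_k}|\}$.

For common $k$, we use $D_k\le2|y_k-\wh y_k|$. This is trivial when $|y_k-\wh y_k|\ge1/2$, and otherwise follows from the mean value theorem and $\wh y_k\le0$. Hence $D_k\le\eta+(y_k-\wh y_k)^2/\eta$. For rare $k$ with $y_k\ge-L/2$, \eqref{eq:Q} gives $D_k\le1\le Q(y_k)$. For rare $k$ with $y_k<-L/2$, both exponentials are at most $e^{-L/2}\le\eta$, so $D_k\le\eta$. Summing over $k$ proves (a).

\emph{Step 4: part (b).} Suppose $\tv(o)\le\tau$. Since $\wh P_{k_0}\ge1/M$, every $k$ satisfies
\[
|P_k-\wh P_k|\le\tau\le(\eta/4)\,e^{-L-1}\wh P_{k_0}.
\]
If $k$ is common, which includes $k=k_0$, then $\wh P_k\ge e^{-L-1}\wh P_{k_0}$. So $|P_k/\wh P_k-1|\le\eta/4$ and $|\ln(P_k/\wh P_k)|\le\eta/2$. Applying this to $k$ and $k_0$ gives $|y_k-\wh y_k|\le\eta$, so $k$ contributes at most $\eta$ to $b^*(o)$. If $k$ is rare, then
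\[
e^{y_k}=\frac{P_k}{P_{k_0}}\le\frac{1+\eta/4}{1-\eta/4}\,e^{-L-1}\le e^{-L},
\]
and $Q(y_k)\le\eta$ by \eqref{eq:Q}. Summing over $k$ proves (b).
\end{proof}

\subsection{Two auxiliary lemmas}

The first lemma collects standard properties of the base estimators. The reward bound holds at all pairs simultaneously, so it can be applied to a policy that depends on the data.

\begin{lemma}\label{lem:base}
There is a random variable $\xi\ge0$ such that $\wh R\le R+\xi$ everywhere, and $\mathcal E=\xi+d^{\pi^*}(R-\wh R)$ satisfies $\E\,\mathcal E\le4p\sqrt{B/n_\ld}$. In addition, $\E\,d_\ud(\tv^2)\le\delta$ and $\E\,d_\ud(\tv)\le\sqrt\delta$.
\end{lemma}

\begin{proof}
Let $\xi=\|\wh w-w^*\|_G^2/(2\beta)$ and $U(o)=\|g(o)\|^2_{G^{-1}}\le1$. By the Cauchy--Schwarz and Young inequalities, $|g^\top(\wh w-w^*)|\le\xi+\beta U/2$. Since $R\in[0,1]$, this gives
\[
R-\xi-\beta U\le\wh R\le R+\xi,\qquad\text{and so}\qquad\mathcal E\le2\xi+\beta B\,d_\ld(U).
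\]
Write $\wh w-w^*=G^{-1}(\sum_ig_i\epsilon_i-w^*)$. Given the labeled pairs, the errors $\epsilon_i$ are independent and centered, with variance at most $1/4$. Also $\sum_i\|g_i\|^2_{G^{-1}}\le p$. Hence $\E\|\wh w-w^*\|_G^2\le p/4+p$, and $2\E\xi\le2p/\beta$.

Now add a fresh pair from $d_\ld$, with feature $g$, to the design. By the Sherman--Morrison formula, its leverage $g^\top(G+gg^\top)^{-1}g$ equals $U/(1+U)\ge U/2$. The $n_\ld+1$ leverages are exchangeable and sum to at most $p$. So $\E\,d_\ld(U)\le2p/n_\ld$, and the choice of $\beta$ gives the bound on $\E\,\mathcal E$.

The negative log-likelihood of a transition is convex in $\theta$, with gradient norm at most $2$. By (F1), independence of the tuples and Jensen's inequality, the expected excess risk of $\wh\theta$ is at most $2W/\sqrt{n_0}$. The excess risk is the mean under $d_\ud$ of $\mathrm{KL}(\tfun_{\theta^*}\,\|\,\wh\tfun)$, which is at least $2d_\ud(\tv^2)$ by Pinsker's inequality. The last claim follows from Jensen's inequality.
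\end{proof}

\begin{lemma}\label{lem:plan}
For every penalty $\Delta$ with values in $[0,1]$,
\[
J(\pi^*)-J(\pi_\Delta)\le\mathcal E+2BH^2d_\ud(\tv)+H\left\{\wh d^{\pi_\Delta}(\tv-\Delta)+B\,d_\ud(\Delta)\right\}.
\]
\end{lemma}

\begin{proof}
Let $f$ take values in an interval of length $c$, and let $V(s)=\sum_t\gamma^t\E^\pi[f(S_t,A_t)\mid S_0=s]$ under the true transitions. The Bellman equation for $V$ and the flow equation for $\wh d^\pi$ give $\wh d^\pi(f)-d^\pi(f)=\gamma\,\wh d^\pi\{(\wh\tfun-\tfun_{\theta^*})V\}$. The range of $V$ has length at most $cH$. Using this identity, and the one with the two models exchanged, we obtain the simulation inequality
\begin{equation}\label{eq:sim}
|\wh d^\pi(f)-d^\pi(f)|\le cH\min\{\wh d^\pi(\tv),d^\pi(\tv)\}.
\end{equation}
By Lemma~\ref{lem:base} and \eqref{eq:sim} with $f=\wh R$,
\[
J(\pi_\Delta)\ge d^{\pi_\Delta}(\wh R)-\xi\ge\wh d^{\pi_\Delta}(\wh R-H\Delta)-H\wh d^{\pi_\Delta}(\tv-\Delta)-\xi .
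\]
Next use the optimality of $\pi_\Delta$ in the fitted model, then \eqref{eq:sim} with $c=1+H\le2H$, and then Assumption~\ref{a:cover}:
\[
\wh d^{\pi_\Delta}(\wh R-H\Delta)\ge\wh d^{\pi^*}(\wh R-H\Delta)\ge d^{\pi^*}(\wh R)-BH\,d_\ud(\Delta)-2BH^2d_\ud(\tv).
\]
Combining the last two displays proves the lemma.
\end{proof}

In both of our algorithms, $\Delta_j$ is determined before round $j$, and given the past, $O_j\sim\wh d^{\pi_j}$ and $O_j'\sim d_\ud$. Define
\[
X_j=\tv(O_j)-\Delta_j(O_j)+B\Delta_j(O_j').
\]
Lemmas~\ref{lem:base} and \ref{lem:plan} then show that
\begin{equation}\label{eq:master}
\E[J(\pi^*)-J(\wh\pi)]\le4p\sqrt{B/n_\ld}+2BH^2\sqrt\delta+\frac HK\,\E\sum_{j=1}^KX_j .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:spl}}

\begin{proof}
Repeat the proof of Lemma~\ref{lem:plan} with $\Delta=0$. In the first application of \eqref{eq:sim}, use the other term of the minimum, which satisfies $d^{\pi_\Delta}(\tv)\le B_\ud\,d_\ud(\tv)$. This gives $J(\pi^*)-J(\pi_\Delta)\le\mathcal E+(2BH^2+B_\ud H)d_\ud(\tv)$. Take expectations and apply Lemma~\ref{lem:base}. The method consists of Algorithm~\ref{alg:base} and one call to the planner, which gives the running time.
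\end{proof}

\subsection{Proof of Theorem~\ref{thm:epl}}

\begin{proof}
The function
\[
f_j(u)=\min\{\langle u,\Psi(O_j)\rangle,1\}-B\max\{\langle u,\Psi(O_j')\rangle,0\}
\]
is concave. The bracket in the update of Algorithm~\ref{alg:epl} is a supergradient of $f_j$ at $u_j$, and has norm at most $2B$. Let $u^*$ and $b^*$ be as in Lemma~\ref{lem:env}. By (F1), applied to $-f_j$ on the whole space,
\[
\sum_{j=1}^K\{f_j(u^*)-f_j(u_j)\}\le2B\Lambda\sqrt K .
\]
We have $\min\{b_j,1\}\le\Delta_j\le\max\{b_j,0\}$. Lemma~\ref{lem:env}(a) and $\tv\le1$ give $\tv\le\min\{b^*,1\}+M\eta$. Since $b^*\ge0$, these imply
\[
X_j\le f_j(u^*)-f_j(u_j)+M\eta+B\,b^*(O_j').
\]
Next, $b^*\le\Lambda$ everywhere, so Lemma~\ref{lem:env}(b) yields $b^*\le M\eta+\Lambda\tv^2/\tau^2$. The pair $O_j'$ is independent of $\wh\theta$. By Lemma~\ref{lem:base}, $\E\,b^*(O_j')\le M\eta+\Lambda\delta/\tau^2$. Therefore
\[
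\frac1K\E\sum_{j=1}^KX_j\le\frac{2B\Lambda}{\sqrt K}+2BM\eta+\frac{B\Lambda\delta}{\tau^2},
\]
and \eqref{eq:master} gives \eqref{eq:epl}.

With the stated choices, the first three terms of \eqref{eq:epl} are at most $\varepsilon/2$, $\varepsilon/8$ and $\varepsilon/8$. Also $\delta\le\eta\tau^2/\Lambda$. Since $\tau\le\eta$ and $\Lambda\ge1/\eta$, this gives $\sqrt\delta\le\eta^2$. So the last term is at most $2BH^2\eta^2+BH\eta\le\varepsilon/8$, and the regret is at most $\varepsilon$.

Finally, $\ln W$, $\ln M$ and $\lambda$ are all $O(L)$, so $\Lambda$, $1/\tau$, $K$ and $n_0$ are all $e^{O(L)}$. A round evaluates $\wh R$, $\wh\tfun$ and $b_j$ at the $M|\aspace|$ pairs of one context, and $b_j$ at $O_j'$. Each value of $b_j$ needs at most $2K$ inner products. The round then solves an MDP with $M$ states, and one linear system for the visitation distribution. Evaluating $\wh\pi$ at a new state costs no more than a round. The total time is $(n_\ld+n_0+K^2)\poly(p,M,|\aspace|,H,L)$, which gives \eqref{eq:time}.
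\end{proof}

\subsection{Proof of Theorem~\ref{thm:enum}}
\label{app:enum}

\begin{proof}
We build experts from the perceptron, following \citet{bendavid2009}. In this proof, $\eta=\varepsilon/(16BH)$ and $N_0=\lceil W^2/\eta^2\rceil$. An expert is a set of at most $N_0$ instructions for distinct rounds. An instruction names a round $j$, one of the pairs $O_j$ and $O_j'$, an index $k\le M$ and a sign. The expert starts with parameter $\vartheta=0$. After a round for which it has an instruction, it adds $\pm\eta\phi_k$, evaluated at the named pair, to $\vartheta$. It does nothing if $k$ is not a next condition of that pair. There are at most $(4MK+1)^{N_0}$ experts.

In each round, an expert proposes the penalty $\Delta(o)$ equal to the total variation distance between $\tfun_\vartheta(\cdot\mid o)$ and $\wh\tfun(\cdot\mid o)$. Its gain is $\Delta(O_j)-B\Delta(O_j')\in[-B,1]$. The enumerative variant takes $\Delta_j$ to be the exponentially weighted average of the proposals.

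Fix the realized sequence of pairs, and consider the following expert. Whenever some feature $\phi$ of $O_j$ or $O_j'$ has $|(\theta^*-\vartheta)^\top\phi|>\eta$, it adds $\eta\phi$ with the sign of $(\theta^*-\vartheta)^\top\phi$. Each such update lowers $\|\theta^*-\vartheta\|^2$ by at least $\eta^2$. There are thus at most $N_0$ updates, and this expert is in our collection. In a round without an update, its logits at both pairs are within $\eta$ of the true ones. Its transition probabilities are then within a factor $e^{\pm2\eta}$ of the true ones, so its proposal is within $1-e^{-2\eta}\le2\eta$ of $\tv$ at both pairs. Its total gain is therefore at least
\[
\sum_j\{\tv(O_j)-B\,\tv(O_j')\}-4B\eta K-2BN_0 .
\]
By (F2),
\[
\sum_jX_j\le B\sum_j\tv(O_j')+4B\eta K+2BN_0+B\sqrt{2KN_0\ln(4MK+1)} .
\]
Let $K$ be the least positive integer with $K\ge2N_0\ln(4MK+1)/\eta^2$, so that $K=O\{W^2\eta^{-4}\ln(WM/\eta)\}$. The last three terms then sum to at most $6B\eta K$. By \eqref{eq:master}, the regret is at most $\varepsilon/2+3BH^2\sqrt\delta+3\varepsilon/8$. This is at most $\varepsilon$ for $n_0=\lceil W^2(24BH^2/\varepsilon)^4\rceil$. The running time is the number of experts times a polynomial in the problem parameters, as claimed.
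\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

\begin{proof}
At context $x$, action $0$ has normalized value $1/4$. Action $1$ has value $P(x)/2$, where $P(x)$ is the probability of \emph{success}. By \eqref{eq:sep}, $P(x)\ge1-\zeta$ if $h(x)=1$, and $P(x)\le\zeta$ if $h(x)=0$. Later actions have no effect. So a first action different from $h(x)$ loses at least $1/4-\zeta/2\ge0.245$. This proves (b) and the optimality of $\pi^*$.

We have $B^*\le1/(1-\nu)\le2$. Every policy satisfies $d^\pi\le4d^{\pi^{\mathrm{unif}}}$, with one factor $2$ for the first action and one for the current action. So $B_\ud\le4/\nu$, which completes (a).

For (c), let $z$ be \emph{success} if $h(x)=1$ and \emph{safe} otherwise. With probability $1/2$, output the transition from $(x,\textit{start})$ to $(x,z)$ under action $h(x)$. Otherwise, output the transition from $(x,z)$ to itself under action $0$. Attach the known reward. This can be coupled with a true tuple so that they differ only if the true tuple comes from the uniform component, or if $\pi^*$ meets an adverse condition. These events have total probability at most $\nu+\zeta$.
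\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Step 1: a distinguisher.} We may assume $n\le\Gamma/400$. Put $\nu=4/\Gamma$ and $\ell=\lceil\ln(100nW)\rceil$. Whenever $r\le W$, we then have $\zeta\le1/100$ and $n(\zeta+\nu)\le0.02$.

Given $2n+1$ labeled contexts, use the first $2n$ to simulate the observations of the algorithm. Tuples are produced by Lemma~\ref{lem:hard}(c), and initial states are produced from separate contexts. Draw the action of the returned policy at the \emph{start} state of the last context, and accept if it equals the last label. If the algorithm exceeds its budget of time or observations, use action $0$. In the constructions below the features are computable in time $\poly(W)$, so this test takes time $\poly(T,W)$.

If the labels are fair coins independent of the contexts, the test accepts with probability $1/2$. Suppose instead that they are $h(x)$, for an environment of Section~\ref{sec:hard} that lies in $\class(W,\Gamma)$. By Lemma~\ref{lem:hard}(b) and (c), it accepts with probability at least $1-(1/16)/0.245-0.02>0.7$. The advantage exceeds $1/5$.

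\emph{Step 2: a quadratic encoding.} This step adapts \citet{klivans2009}, keeping track of the norm. Let $x\in\{0,1\}^m$ and $\omega\in[0,1)^m$. Suppose that $\omega^\top x$ is within $1/8$ of an integer when $h(x)=1$, and within $1/8$ of $\mathbb Z+1/2$ when $h(x)=0$. Take $r=m$. With $\mathbf 1\in\mathbb R^m$ the vector of ones, put $\bar\omega=(\omega,\mathbf 1)$ and $\bar x_k=(x,-(k-1/2)\mathbf 1/m)$ for $k=1,\ldots,m$. Both have squared norm at most $2m$. Define
\[
\phi_k(x)=\left(\frac12,\ \frac{\bar x_k^{\otimes2}}{4m}\right),
\qquad
\theta^*=\big(4\ell,\ -128\,\ell m\,\bar\omega^{\otimes2}\big).
\]
Then $\|\phi_k\|\le1$, $\|\theta^*\|\le260\,\ell m^2$, and
\[
\theta^{*\top}\phi_k(x)=2\ell-32\ell\,(\omega^\top x-k+1/2)^2 .
\]
If $h(x)=1$, every square is at least $9/64$, so every logit is below $-\ell$. If $h(x)=0$, then since $0\le\omega^\top x<m$, some square is at most $1/64$, and that logit exceeds $\ell$. Thus \eqref{eq:sep} holds. The features do not depend on $\omega$, and we have $p=4m^2+1$ and $M=m+3$. By Lemma~\ref{lem:hard}(a), the environment lies in $\class(W,\Gamma)$ provided that
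\begin{equation}\label{eq:fit}
260\,\ell m^2\le W .
\end{equation}

\emph{Step 3: part (a).} Given a challenge sample $(v,y)\in\mathbb Z_q^N\times\mathbb Z_q$, draw a fair coin $h$ as its label. Let the context $x$ be the binary expansion of $(v,\ y+(1-h)\lfloor q/2\rfloor\bmod q)$, so that $m=(N+1)\lceil\log_2q\rceil$. If the samples are uniform, the labels are independent of the contexts.

Suppose instead that $y=v^\top\sigma+\chi\bmod q$. Let $\omega$ assign the fractional part of $-2^i\sigma_j/q$ to the bit of weight $2^i$ in $v_j$, and the fractional part of $2^i/q$ to the bit of weight $2^i$ in the last coordinate. Then
\[
\omega^\top x\equiv\frac{\chi+(1-h)\lfloor q/2\rfloor}{q}\pmod 1 .
\]
Since $|\chi|/q\le1/16$ and $|\lfloor q/2\rfloor/q-1/2|\le1/16$, the label is a function of $x$ and the condition of Step 2 holds, for every $\sigma$. Under \eqref{eq:fit}, Step 1 therefore distinguishes the two cases with advantage $1/5$.

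The bound \eqref{eq:tradeoff} is trivial if $\ln T\ge\sqrt W$, so assume the opposite. Then $\ell=O(\sqrt W)$. Take $N=\lfloor c_1\sqrt{W/\ell}/\ln W\rfloor$, where $c_1>0$ depends only on $C_0$ and is small enough for \eqref{eq:fit}. For large $W$ we have $N\ge W^{1/5}$, so $W$, $n$ and $T$ form advice of length $\poly(N)$. Assumption~\ref{a:lwe} now implies that $\poly(T,W)>2^{c_0N}$ for all but finitely many such $W$. As $\ln W=o(N)$, we obtain $\ln T=\Omega(N)$, which is \eqref{eq:tradeoff}.

\emph{Step 4: part (b).} Suppose $n\le W^a$ with $a>1$. Fix $b\in(0,1/2)$, and take $t$ and $f$ from Assumption~\ref{a:prg}; necessarily $f$ is not constant. A context is a tuple $x$ of $t$ distinct indices, and $h(x)=f(\omega_{x_1},\ldots,\omega_{x_t})$. In the manner of \citet{daniely2021}, we use one test for each pattern $v\in f^{-1}(0)$, so there are $r\le2^t$ adverse conditions. With $\mathbf e_1,\ldots,\mathbf e_m$ the standard basis of $\mathbb R^m$, define
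\[
\phi_v(x)=\frac1t\left(\sum_{i=1}^tv_i\mathbf e_{x_i},\ 1-t\right),
\qquad
\theta^*=t\ell\,(\omega,1).
\]
Then $\|\phi_v\|^2=(t^2-t+1)/t^2\le1$. The logit is $\ell(\sum_iv_i\omega_{x_i}-t+1)$. It equals $\ell$ if $(\omega_{x_1},\ldots,\omega_{x_t})=v$, and is at most $-\ell$ otherwise. So \eqref{eq:sep} holds.

Take $m=\lfloor W^2/(t\ell)^2\rfloor-1$. Then $\|\theta^*\|\le W$ and $p=m+1\le W^2$, and $M\le W$ for large $W$. So the environment lies in $\class(W,\infty)$ for every $\omega$. Since $\ell=O(\ln W)$, we have $m=W^{2-o(1)}$, and $2n+1\le m^a$ for large $W$. We may assume $\ln T\le W^2$, so the advice again has polynomial length. By Step 1 and Assumption~\ref{a:prg}, $\poly(T,W)>\exp(m^{1-b})$ for all large $W$. Hence $\ln T\ge W^{2-3b}$ for all large $W$. As $b$ was arbitrary, (b) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

\begin{proof}
We use the parity argument of \citet{kearns1998}. Let $x$ be uniform on $\{0,1\}^m$. For $\sigma\in\{0,1\}^m$, let $\chi_\sigma(x)=(-1)^{\sigma^\top x}$ and $h=(1+\chi_\sigma)/2$. Apply Step 2 above with $\omega=\sigma/2$, $\ell=m$ and $\nu=0$. Condition \eqref{eq:fit} holds, so for large $W$ this gives a member of $\class(W,\infty)$ with $\zeta=me^{-m}$. Let $\tau_0=2^{-m/4}$, and take $W$ large enough that $2\zeta\le\tau_0/2$.

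The initial distribution does not depend on $\sigma$. By Lemma~\ref{lem:hard}(c), the mean of any query is therefore within $2\zeta$ of $\E F(x,h(x))$, for a function $F$ with values in $[-1,1]$ that does not depend on $\sigma$. Write $F(x,h)=F_0(x)+(2h-1)F_1(x)$, where $|F_1|\le1$. The reference answer $\E F_0(x)$ is valid whenever $|\E F_1(x)\chi_\sigma(x)|\le\tau_0/2$. By Parseval's identity, this fails for at most $4/\tau_0^2$ values of $\sigma$. Let the oracle return the reference answer when it is valid, and the exact mean otherwise.

Fix the random seed of the algorithm, and let $\pi$ be its output when it receives only reference answers. For all but $4\cdot2^{3m/4}$ values of $\sigma$, the actual run coincides with this run. Moreover,
\[
\prob^\pi\{A_0\ne h(x)\}=\tfrac12-\tfrac12\E\big[\{2\pi(1\mid x,\textit{start})-1\}\chi_\sigma(x)\big].
\]
By Parseval's identity again, this is at least $0.45$ for all but $100$ values of $\sigma$. Average over the seed and a uniform $\sigma$. By Lemma~\ref{lem:hard}(b), the regret is at least $\{1-o(1)\}\cdot0.245\cdot0.45$, which exceeds $1/16$ for large $W$. So it exceeds $1/16$ for some $\sigma$.
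\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
On $\class(W,\Gamma)$ we have $B=H=2$, $M\le W$ and $p\le W^2$. Take $\varepsilon=1/16$. Theorem~\ref{thm:spl} reaches this regret with $n_\ld=O(p^2)$ and $n_\ud=O(\Gamma^4W^2)$. Together with Theorem~\ref{thm:epl}, this gives the upper bound in (a). For the lower bound, use $n\le T$ in \eqref{eq:tradeoff}. Either $T>\Gamma/400$ or $\ln^{3/2}(TW)\ge c\sqrt W/\ln W$, which proves (a) after a change of constant. For (b), substitute $\ln T\le W^{1/3+o(1)}$ in \eqref{eq:tradeoff} and solve for $n$. Part (c) follows from Theorems~\ref{thm:enum} and \ref{thm:lower}(b).
\end{proof}

\end{document}
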